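# Nearly Optimal Sketches for Submodular Hamming Metrics

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, how many bits are needed in the worst case to approximate a submodular Hamming distance $f(A\triangle B)$ within a factor $\alpha$. For every polymatroid $f$ on $n$ elements, every threshold $r$ and every $\alpha\ge2$, a randomized linear sketch of $O(1+n\log^2\alpha/\alpha^3)$ bits distinguishes distance at most $r$ from distance at least $\alpha r$. For $\alpha\le c(n/\log n)^{1/3}$, some matroid rank functions require $\Omega(n/\alpha^3)$ bits, even with interaction. The sketch depends on $f$, and its worst-case version is not computationally efficient. This is unavoidable: with polynomially many value queries to $f$, the optimal exponent of $\alpha$ is $2$ rather than $3$. The exponent is also $2$ for monotone subadditive functions, even with unlimited computation.

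## 1 Introduction

Hamming distance is useful at scale partly because it survives compression. A constant number of random parities can tell whether two binary vectors are close or far apart [2]. Gillenwater, Iyer, Lusch, Kidambi and Bilmes [1] proposed a much richer family of distances, in which coordinates interact through a submodular function, and studied optimization over that family. We ask how well these distances survive compression.

Let $V=\{1,\dots,n\}$, and let $f:2^V\to\mathbb R_+$ be monotone and *normalized*, meaning $f(\emptyset)=0$. The function $f$ is

- *positive* if it vanishes only at $\emptyset$;
- *subadditive* if $f(A\cup B)\le f(A)+f(B)$ for all $A,B$;
- a *polymatroid* if $f(A\cup B)+f(A\cap B)\le f(A)+f(B)$ for all $A,B$.

If $f$ is positive and subadditive, then $d_f(A,B)=f(A\triangle B)$ is a metric. If $f$ is a positive polymatroid, $d_f$ is a *submodular Hamming (SH) metric* [1]. We write $f(Y\mid W)=f(Y\cup W)-f(W)$. Logarithms are in base $2$.

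As is usual in distance sketching [3], we fix a threshold $r>0$ and a factor $\alpha\ge2$, and study a decision problem:

$$\textbf{SH-gap:}\qquad\text{accept if } f(A\triangle B)\le r,\qquad\text{reject if } f(A\triangle B)\ge\alpha r.$$

We call the difference $A\triangle B$ *near* in the first case and *far* in the second. Our upper and lower bounds use different models.

A *linear sketch of size $s$* is a random pair consisting of a matrix $M\in\mathbb F_2^{s\times n}$ and a decoder [4]. For each near or far set $Y$, the decoder must answer correctly from $M\mathbf 1_Y$ with probability at least $2/3$. Since $M\mathbf 1_{A\triangle B}=M\mathbf 1_A+M\mathbf 1_B$, the two sets can be compressed separately. The matrix and decoder may depend on $f$, $r$ and $\alpha$. Their description is not counted in the size.

In a *protocol*, Alice holds $A$ and Bob holds $B$. They share randomness and exchange arbitrary messages, the last bit being the answer. They must be correct with probability at least $2/3$. The *cost* is the maximum number of bits exchanged. A linear sketch of size $s$ gives a protocol of cost $s+1$.

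Yaroslavtsev and Zhou [5] began the study of such sketches for submodular functions. They gave small sketches for special classes, including coverage functions and rank-two matroids. They also proved linear one-way lower bounds at constant accuracy, using the matroids of Balcan and Harvey [7]. At the other extreme, Goemans et al. [6] approximate any polymatroid within $O(\sqrt n\log n)$ by the square root of a modular function. Together with Hamming sketches, this gives constant size at that factor. We know of no earlier tight trade-off between these extremes. For comparison, the trade-off for $\ell_\infty^n$ is $n/\alpha^2$ up to logarithmic factors [9, 10].

Our main contribution is that the trade-off for SH metrics is **cubic**. For $\alpha\le c(n/\log n)^{1/3}$, Theorems 4.1 and 4.3 match within a factor $O(\log^2\alpha)$. Tables 1 and 2 also show that the third power requires both submodularity and more than polynomially many value queries.

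**Table 1:** Worst-case hardness of SH-gap, for interactive protocols. Here $c>0$ is a small constant. In the second row it depends on the polynomial.

| Setting | Cost | Range |
|---|---|---|
| Polymatroid | $\Omega(n/\alpha^3)$ | $\alpha\le c(n/\log n)^{1/3}$ |
| Polymatroid, $\mathrm{poly}(n)$ value queries | $\Omega(n/\alpha^2)$ | $\alpha\le c(n/\log n)^{1/2}$ |
| Monotone subadditive | $\Omega(n/\alpha^2)$ | $\alpha\le c(n/\log n)^{1/2}$ |

**Table 2:** Linear sketches for SH-gap, for all $\alpha\ge2$.

| Setting | Size | Method |
|---|---|---|
| Polymatroid | $O(1+n\log^2\alpha/\alpha^3)$ | Contract-Intersect and minimax |
| Polymatroid, polynomial time | $O(1+n\log n/\alpha^2)$ | Peel |
| Monotone subadditive | $O(1+n\log\alpha/\alpha^2)$ | Peel |

Section 2 describes applications, and Section 3 proves three structural lemmas. Section 4 establishes the cubic trade-off. Section 5 treats the two quadratic settings.

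## 2 Applications

**Clustering.** Suppose $B_1,\dots,B_m$ are held on different machines, and we want a center minimizing $F(A)=\sum_i f(A\triangle B_i)$. The best $B_i$ is a $2$-approximation, by the triangle inequality [1]. Running our sketch at geometrically spaced thresholds lets a coordinator estimate all pairwise distances within $2\alpha$ (Corollary 4.3.1). It can therefore identify a $4\alpha$-approximate center from one short message per machine.

**Dynamic evaluation.** Inserting or deleting an element of $Y$ adds one column of $M$ to $M\mathbf 1_Y$. Our upper bound thus limits the working memory needed to approximate an arbitrary polymatroid on a changing set, given access to $M$ and the decoder. Our lower bound applies to every streaming algorithm for streams that toggle elements.

**Metric learning.** Approximating the function $f$ itself, from examples or by a short description, was studied in [7, 8]. A decoder for an $s$-bit sketch is a table with $2^s$ entries, so our result bears on these problems too. For polynomially bounded distance ratios, the logarithm of the number of labeled pairs needed to learn an SH metric within $2\alpha$ is $n/\alpha^3$, up to logarithmic terms and factors (Corollary 4.3.1). This is a statement about sample complexity, not running time.

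## 3 Properties of the submodular Hamming metric

The first property is the classical greedy construction of Edmonds [11].

**Lemma 3.1.** *For a polymatroid $h$ and a set $Y$, there are weights $w_e\ge0$ on $Y$ with $w(Y)=h(Y)$ and $w(T)\le h(T)$ for all $T\subseteq Y$.*

*Proof.* Order $Y$, and let $w_e$ be the marginal value of $e$ given its predecessors in $Y$. These weights sum to $h(Y)$. Keeping only the predecessors in $T$ can only increase each marginal value. ∎

The next lemma is the source of the third power of $\alpha$. After contracting a set of moderate value, two independent near sets have an intersection of very small value, however many elements it contains. The telescoping argument is borrowed from the pinning and correlation-rounding lemmas for entropy [12, 13].

**Lemma 3.2.** *Let $f$ be a polymatroid, let $\nu$ be a distribution on sets of value at most $1$, and let $t\ge1$ be an integer. Choose $\tau$ uniformly from $\{0,\dots,t-1\}$, and let $W$ be the union of $\tau$ independent samples from $\nu$. Then $f(W)\le t-1$, and two further independent samples $U,U'$ satisfy*

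$$\mathbb E\,f(U\cap U'\mid W)\le 1/t.$$

*Proof.* The first claim is subadditivity. Since $f(\cdot\mid W)$ is a polymatroid,

$$f(U\cap U'\mid W)\le f(U\mid W)+f(U'\mid W)-f(U\cup U'\mid W)=f(U\mid W)-f(U\mid W\cup U').$$

Let $\phi(k)$ be the expected marginal value of $U$ given the union of $k$ independent samples. The right-hand side has expectation

$$\frac1t\sum_{k=0}^{t-1}\bigl(\phi(k)-\phi(k+1)\bigr)\le\frac{\phi(0)}t\le\frac1t.\qquad∎$$

Finally, subsampling preserves a large value when no single element is valuable. The proof is a stopping argument in the style of Hoffmann-Jørgensen [14].

**Lemma 3.3.** *Let $h$ be normalized, monotone and subadditive. Let $\theta>0$, and let $g\ge1$ be an integer. Suppose that $h(Z)\ge40g\theta$ and that $h(\{e\})\le\theta$ for all $e\in Z$. If $X$ contains each element independently with probability $1/g$, then*

$$\Pr[h(Z\cap X)\le\theta]\le1/20.$$

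*Proof.* Call this probability $\rho$, and assume $\rho>0$. Color $Z$ independently and uniformly with $g$ colors. Each color class is distributed as $Z\cap X$, so subadditivity gives

$$\mathbb E\,h(Z\cap X)\ge h(Z)/g\ge40\theta.$$

Now scan $Z$ in a fixed order, adding each sampled element to a current segment. As soon as the value of the segment exceeds $\theta$, close it and start a new one. Every segment has value at most $2\theta$.

When a segment starts, the sampled elements still to come form a fresh sample from a subset of $Z$. By monotonicity, they have total value at most $\theta$ with conditional probability at least $\rho$. In that case the segment is the last one. The expected number of segments is therefore at most $1/\rho$. Hence $40\theta\le\mathbb E\,h(Z\cap X)\le2\theta/\rho$. ∎

## 4 Sketching the submodular Hamming metric

In this section $f$ is a known polymatroid. We begin with hardness and then give the matching sketch.

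### 4.1 Hardness

We use a version of the Balcan–Harvey construction [7], as Yaroslavtsev and Zhou [5] did for constant factors. We include the proof because the dependence on $\alpha$ matters. In a grid of elements, a *random transversal* picks one element from each row, uniformly and independently.

**Lemma 4.1.1.** *Let $\alpha\ge2$ be an integer, let $b\ge2$ be even, and suppose $n\ge100\alpha^3b$. There are sets $T_1,\dots,T_N\subseteq V$, with $N=2^{b-2}$, such that for every $P\subseteq[N]$ some loopless matroid rank function $f_P$ satisfies*

$$f_P(T_i)=b\quad(i\in P),\qquad f_P(T_i)=\alpha b\quad(i\notin P).$$

*Proof.* Put $K=\alpha b$. Let the $T_i$ be independent random transversals of a grid in $V$ with $K$ rows of length $100\alpha^2$. Write $T(J)=\bigcup_{i\in J}T_i$.

Fix $J$ with $1\le j=|J|\le4\alpha$, and reveal its $jK$ choices in turn. Each repeats an earlier choice with conditional probability at most $1/(25\alpha)$. The probability of at least $jb/2$ repeats is at most

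$$\binom{jK}{jb/2}(25\alpha)^{-jb/2}\le(2e/25)^{jb/2}\le2^{-jb}.$$

Since $\sum_{j\ge1}N^j2^{-jb}<1$, we can fix sets satisfying $|T(J)|\ge(K-b/2)|J|$ whenever $|J|\le4\alpha$. Define

$$G(Y,J)=|Y\cup T(J)|-(K-b)|J|,\qquad f_P(Y)=\min\Bigl\{K,\ \min_{J\subseteq P,\ |J|\le2\alpha}G(Y,J)\Bigr\}.$$

Our choice of sets gives

$$G(Y,J)\ge b|J|/2\qquad\text{whenever }|J|\le4\alpha.\tag{1}$$

The function $f_P$ is monotone and integer valued. By (1), it is normalized and equals $1$ on singletons.

To check submodularity, take sets $Y,Y'$. If either has value $K$, the inequality follows from monotonicity. Otherwise, let $J,J'$ attain their values. As a function of the pair $(Y,J)$, $G$ is a coverage function minus a modular function. Thus

$$G(Y,J)+G(Y',J')\ge G(Y\cup Y',J\cup J')+G(Y\cap Y',J\cap J').$$

The last term is at least $f_P(Y\cap Y')$. The preceding term is at least $f_P(Y\cup Y')$: this holds by definition if $|J\cup J'|\le2\alpha$, and otherwise the term is at least $K$ by (1). So $f_P$ is a loopless matroid rank function.

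It remains to evaluate $f_P(T_i)$. We have $G(T_i,\emptyset)=K$. For nonempty $J$ with $|J|\le2\alpha$ and $i\notin J$, (1) gives

$$G(T_i,J)=G(\emptyset,J\cup\{i\})+K-b\ge K.$$

If $i\in J$, then $G(T_i,J)=b$ for $J=\{i\}$, and $G(T_i,J)\ge b$ otherwise. ∎

The next lemma is a standard application of the discrepancy method [15].

**Lemma 4.1.2.** *For distinct sets $T_1,\dots,T_N\subseteq V$, there is $P\subseteq[N]$ with the following property. Any protocol that decides whether $i\in P$, under the promise $A\triangle B=T_i$, has cost at least $\frac12\log(N/n)-3$.*

*Proof.* Let $\chi_S(Y)=(-1)^{|S\cap Y|}$ and $\eta=2\sqrt{n/N}$. For independent uniform signs $\sigma_i$, put $\lambda_S=\frac1N\sum_i\sigma_i\chi_S(T_i)$. Hoeffding's inequality gives $\Pr[|\lambda_S|>\eta]\le2e^{-2n}$. By a union bound, we can fix signs with $|\lambda_S|\le\eta$ for all $S$. Let $P=\{i:\sigma_i=1\}$.

Choose $A$ and $i$ uniformly, and set $B=A\triangle T_i$. For Boolean functions $u,v$, Fourier expansion, Cauchy–Schwarz and Parseval's identity give

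$$\bigl|\mathbb E[\sigma_i\,u(A)v(B)]\bigr|=\Bigl|\sum_S\lambda_S\,\hat u(S)\hat v(S)\Bigr|\le\eta.$$

For some fixing of its randomness, a correct protocol of cost $s$ has correlation at least $1/3$ with $\sigma_i$. Its output is constant on each of at most $2^s$ rectangles that partition the inputs. Hence $2^s\eta\ge1/3$. ∎

**Theorem 4.1.** *For every $n$ and every integer $\alpha\ge2$, there are a loopless matroid rank function $f$ and a threshold $r$ for which every SH-gap protocol has cost at least*

$$\frac{n}{200\alpha^3}-\frac12\log n-5.$$

*Proof.* Put $b=2\lfloor n/(200\alpha^3)\rfloor$. If $b=0$, the bound is negative. Otherwise apply Lemma 4.1.2 to the sets of Lemma 4.1.1, and take $f=f_P$ and $r=b$. ∎

A protocol for factor $\alpha$ also works for $\lceil\alpha\rceil$, so integrality affects only the constants.

### 4.2 A matching sketch

Our sketches use one subroutine, Sample-Recover. Its parameters are a ground set $E$ partitioned into parts $E_i$, and an integer budget $\kappa\ge0$. Each part has a normalized monotone subadditive function $h_i$, a threshold $\theta_i>0$ and an integer $g_i\ge1$.

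> **Algorithm 1: Sample-Recover**, on input $Z\subseteq E$
>
> 1. Form $X$ by keeping each element of $E_i$ independently with probability $1/g_i$.
> 2. Reject if, for some $i$, an element $e\in Z\cap E_i$ has $h_i(\{e\})>\theta_i$.
> 3. Reject if $|Z\cap X|>\kappa$. Otherwise recover $Z\cap X$.
> 4. Accept if and only if $h_i(Z\cap X\cap E_i)\le\theta_i$ for every $i$.

**Lemma 4.2.1.** *Sample-Recover can be implemented by a linear sketch of size $\log\sum_{k\le\kappa}\binom{|E|}{k}+O(1)$ with the following guarantees.*

1. *If $h_i(Z\cap E_i)\le\theta_i$ for all $i$, it rejects with probability at most*
$$\frac1{20}+\frac1{\kappa+1}\sum_i\frac{|Z\cap E_i|}{g_i}.$$
2. *If $h_i(Z\cap E_i)\ge40g_i\theta_i$ for some $i$, it accepts with probability at most $1/10$.*

*Given value oracles for the $h_i$, the same guarantees can be met in polynomial time with size $O(1+\kappa\log(|E|+1))$.*

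*Proof.* Step 2 asks whether $Z$ meets a fixed set. Six random parities supported on that set answer this with error at most $1/64$.

For Step 3, apply a uniformly random binary matrix with $\lceil\log\sum_{k\le\kappa}\binom{|E|}{k}\rceil+6$ rows to $\mathbf 1_{Z\cap X}$. Except with probability $1/64$, no other set of size at most $\kappa$ has the same image. The decoder then either finds $Z\cap X$ or correctly concludes that it is too large.

For polynomial time, use instead the syndrome of a binary BCH code correcting $\kappa$ errors. It has $O(\kappa\log(|E|+1))$ bits and a polynomial-time decoder [16]. Check the decoded candidate with six further random parities. If $\kappa\ge|E|/2$, simply store $Z$.

The implementation thus agrees with Algorithm 1 except with probability at most $1/20$. Under the first hypothesis, only Step 3 can reject, and Markov's inequality gives the claim. Under the second, either Step 2 rejects or Lemma 3.3 applies to $Z\cap E_i$. ∎

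Rescale $f$ so that $r=1$. We first design a sketch for a known distribution $\nu$ on near sets, and afterwards remove the distribution. Write $p_e=\Pr_{U\sim\nu}[e\in U]$.

To see the idea, suppose that all $p_e$ equal $p$, and ignore constants.

- If $p\le\alpha^{-2}$, a near set typically has at most $n/\alpha^2$ elements. Sampling at rate $1/\alpha$ leaves $n/\alpha^3$ of them.
- If $p\gg\alpha^{-1}$, the whole ground set has value less than $\alpha$.
- In between, contract as in Lemma 3.2 and intersect the input with $m=1/(\alpha p)$ fresh samples from $\nu$. The intersections have total value at least about $1$ for a far input, and at most about $m/\alpha$ for a near one. We can therefore subsample them at rate $m/\alpha$. A near input leaves $mp^2n\cdot m/\alpha=n/\alpha^3$ elements, whatever $p$ is.

The full algorithm groups the elements by $p_e$. It assumes $\alpha\ge160$ and uses

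$$L=\lceil\log\alpha\rceil,\qquad \pi_i=2^{i-1}\cdot\frac{2^{15}L}{\alpha^2},\qquad I=\{i\ge1:\pi_i<4/\alpha\}.$$

Note that $|I|\le L$.

> **Algorithm 2: Contract-Intersect**, on input $Y\subseteq V$
>
> 1. Draw $W$ as in Lemma 3.2 with $t=\lceil\alpha/4\rceil$. Put $h=f(\cdot\mid W)$.
> 2. Let $H=\{e:p_e>4/\alpha\}$. Partition $V\setminus H$ into
> $$V_0=\{e\notin H:p_e\le\pi_1\},\qquad V_i=\{e\notin H:\pi_i<p_e\le2\pi_i\}\quad(i\in I).$$
> 3. Set $E_0=V_0$, $h_0=h$, $\theta_0=1$ and $g_0=\lfloor\alpha/160\rfloor$.
> 4. Draw fresh independent samples $U_1,U_2,\dots$ from $\nu$, shared by all parts. For $i\in I$, set
> $$m_i=\Bigl\lceil\frac{320}{\alpha\pi_i}\Bigr\rceil,\qquad\theta_i=\frac{80m_i}{\alpha},\qquad g_i=\Bigl\lfloor\frac1{L\theta_i}\Bigr\rfloor,$$
> $$E_i=\{(e,j):j\le m_i,\ e\in V_i\cap U_j\},\qquad h_i(Z)=\sum_{j\le m_i}h(\{e:(e,j)\in Z\}).$$
> 5. Put $Z_0(Y)=Y\cap V_0$ and $Z_i(Y)=\{(e,j)\in E_i:e\in Y\}$.
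> 6. Run Sample-Recover on $\bigcup_i Z_i(Y)$ with $\kappa=\lfloor2\cdot10^9\,nL/\alpha^3\rfloor$.

**Theorem 4.2.** *Let $f$ be a polymatroid, let $\alpha\ge160$, and let $\nu$ be a distribution on sets of value at most $1$. Contract-Intersect uses $O(1+n\log^2\alpha/\alpha^3)$ parities of its input. It accepts an independent sample $U\sim\nu$ with probability at least $4/5$. It rejects each fixed $Y$ with $f(Y)\ge\alpha$ with probability at least $4/5$.*

*Proof.* For $i\in I$ we have $\alpha\pi_i<4$ and $\pi_i\ge2^{15}L/\alpha^2$. Therefore

$$\frac{320}\alpha\le m_i\pi_i\le\frac{324}\alpha,\qquad L\theta_i\le\frac{80\cdot324}{2^{15}}<1,\qquad\frac1{2L\theta_i}\le g_i\le\frac1{L\theta_i}.\tag{2}$$

In particular $g_i\ge1$ and $m_i\le\alpha$. Each $h_i$ is a polymatroid, so Lemma 4.2.1 applies.

*Size.* Step 5 only copies and deletes coordinates, so it is linear. The new ground set has at most $n\alpha$ elements. If $\kappa=0$, the sketch has constant size. Otherwise $\kappa=\Theta(nL/\alpha^3)$, and the size is

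$$O\bigl(\kappa\log(2+n\alpha/\kappa)\bigr)=O(nL^2/\alpha^3).$$

*Near inputs.* Let $U\sim\nu$ and $\xi_j=h(U\cap U_j)$. Lemma 3.2 gives $\mathbb E\,\xi_1\le4/\alpha$. Conditional on $U$ and $W$, the $\xi_j$ are nonnegative, independent and identically distributed. Their running averages form a backward martingale, so Doob's maximal inequality gives

$$\Pr\Bigl[\sup_m\frac1m\sum_{j\le m}\xi_j>\lambda\ \Big|\ U,W\Bigr]\le\frac{\mathbb E[\xi_1\mid U,W]}{\lambda}.$$

Take $\lambda=80/\alpha$ and average over $U$ and $W$. With probability at least $19/20$, simultaneously for all $i\in I$,

$$h_i(Z_i(U))\le\sum_{j\le m_i}\xi_j\le\theta_i.$$

Also, $h_0(Z_0(U))\le f(U)\le\theta_0$ always holds.

Next we count the sampled elements. Since $U$ is independent of each $U_j$, (2) gives, for $i\in I$,

$$\frac{\mathbb E|Z_i(U)|}{g_i}=\frac{m_i}{g_i}\sum_{e\in V_i}p_e^2\le\frac{640L(m_i\pi_i)^2}{\alpha}|V_i|\le\frac{10^8L}{\alpha^3}|V_i|.$$

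Since $g_0\ge\alpha/320$, we also have

$$\frac{\mathbb E|Z_0(U)|}{g_0}\le\frac{320\pi_1}{\alpha}|V_0|\le\frac{10^8L}{\alpha^3}|V_0|.$$

These quantities sum to at most $(\kappa+1)/20$. By Lemma 4.2.1, the total rejection probability is at most $3/20$.

*Far inputs.* Apply Lemma 3.1 to $f$ and $H$, obtaining weights $w'$. Then

$$\frac4\alpha f(H)\le\sum_{e\in H}p_ew'_e=\mathbb E\,w'(U\cap H)\le1.$$

So $f(H)\le\alpha/4$. Fix any outcome of $W$. We have $f(W)\le\alpha/4$, and hence

$$h(Y\setminus H)\ge f(Y)-f(H)-f(W)\ge\alpha/2.$$

Let $w$ be the weights from Lemma 3.1 for $h$ and $Y\setminus H$. There are two cases.

If $w(Y\cap V_0)\ge\alpha/4$, then $h_0(Z_0(Y))\ge\alpha/4\ge40g_0\theta_0$.

Otherwise $\sum_{i\in I}w(Y\cap V_i)\ge\alpha/4$. Define

$$\zeta_j=\sum_{i\in I:\ m_i\ge j}w(Y\cap V_i\cap U_j).$$

These variables are independent. Because the $V_i$ are disjoint, $0\le\zeta_j\le h(U_j)\le1$. By (2), their sum has mean

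$$\mu=\sum_{i\in I}m_i\sum_{e\in Y\cap V_i}p_ew_e\ge\frac{320}{\alpha}\cdot\frac\alpha4=80,$$

and its variance is at most $\mu$. By Chebyshev's inequality, the sum is at least $\mu/2\ge40$ except with probability $4/\mu\le1/20$. Moreover,

$$\sum_j\zeta_j\le\sum_{i\in I}h_i(Z_i(Y)).$$

Thus, with probability at least $19/20$, some $i\in I$ satisfies $h_i(Z_i(Y))\ge40/L\ge40g_i\theta_i$.

In both cases, Lemma 4.2.1 bounds the total acceptance probability by $1/20+1/10$. ∎

Given a sampler for $\nu$, its marginals and a value oracle, Contract-Intersect runs in time $\mathrm{poly}(n,\alpha)$ if we use BCH codes. The size is then $O(1+n\log\alpha\log(n\alpha)/\alpha^3)$. Efficiency is lost only in the next step, which removes $\nu$.

**Theorem 4.3.** *For every polymatroid $f$ on $n$ elements, every $r>0$ and every $\alpha\ge2$, SH-gap has a linear sketch of size*

$$O\Bigl(1+\frac{n\log^2\alpha}{\alpha^3}\Bigr).$$

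*The implied constant is absolute.*

*Proof.* For $\alpha<160$, store the input. Otherwise rescale so that $r=1$, and let $s$ be the size bound of Theorem 4.2. This bound does not depend on $\nu$.

Consider the finite zero-sum game in which one player picks a near or far set, and the other picks an $s\times n$ binary matrix and a deterministic decoder. Given any distribution on the sets, let $\nu$ be its conditional distribution on near sets. If near sets have probability zero, let $\nu$ be concentrated on $\emptyset$.

Theorem 4.2 gives average error at most $1/5$ against this distribution, and so does some fixing of its randomness. By the minimax theorem, there is a distribution on matrices and decoders with error at most $1/5$ on every near or far set. ∎

### 4.3 Estimation and learning

We now pass from one threshold to all distances. Call $\hat y$ a *good estimate* of $y$ if $\hat y\le y\le2\alpha\hat y$.

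**Corollary 4.3.1.** *Consider the polymatroids with $1\le f(Y)\le\Delta$ for all nonempty $Y$. Let $s$ be the size in Theorem 4.3, let $\ell=\lceil\log(\alpha\Delta)\rceil+1$, and let $0<\epsilon,\delta<1/2$.*

1. *For each such $f$, a linear sketch of size $O(s\ell\log(\ell/\delta))$ gives a good estimate of any fixed distance with probability at least $1-\delta$.*
2. *There is a class $\mathcal H$ of functions, with $\log|\mathcal H|\le2^s\,\mathrm{poly}(n,\ell)$, that contains an everywhere good estimate of each such $f$. From $O((\log|\mathcal H|+\log(1/\delta))/\epsilon)$ independent labeled examples from any distribution, one can find, with probability at least $1-\delta$, a hypothesis that is good on a $1-\epsilon$ fraction of that distribution.*
3. *If $\Delta\ge n$ and $n/\alpha^3$ exceeds a sufficiently large constant, every such class has $\log|\mathcal H|\ge2^{\Omega(n/\alpha^3)}$. Every such learner with $\epsilon=\delta=1/10$ needs $2^{\Omega(n/\alpha^3)}$ examples.*

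*Proof.* For the first claim, use the thresholds $r_j=2^j/\alpha$ for $0\le j<\ell$. Reduce each error probability to $\delta/\ell$ by majority vote. Suppose no test errs, and let $j$ be the first test that accepts. If $j=0$, then $f(Y)<1$, so we output $0$. Otherwise $r_{j-1}<f(Y)<2\alpha r_{j-1}$, and we output $r_{j-1}$.

For the second claim, apply the first with failure probability $2^{-n-1}$. Some fixing of the randomness is then good on all $2^n$ sets. It consists of $\mathrm{poly}(n,\ell)$ matrices and decoders, each described by $sn+2^s$ bits. Let $\mathcal H$ contain all functions with such a description. The learner returns any member that is good on every example. A member with error above $\epsilon$ survives $m$ examples with probability at most $e^{-\epsilon m}$, and a union bound finishes the argument.

For the third claim, apply Lemma 4.1.1 with factor $\lfloor2\alpha\rfloor+1$ and the largest admissible $b$. No number is a good estimate of both possible values of $f_P(T_i)$. The $2^N$ choices of $P$ therefore need distinct hypotheses, where $N=2^{\Omega(n/\alpha^3)}$. Now choose $P$ uniformly, and draw examples uniformly from the $T_i$. After at most $N/2$ examples, at least half of the labels are unseen and remain independent fair coins. The expected error is thus at least $1/4>\epsilon+\delta$. ∎

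## 5 Sketching with few queries or without submodularity

We next show that the exponent falls to $2$ in two settings. In the first, $f$ is only monotone and subadditive. In the second, $f$ is a polymatroid that the players can access only through a limited number of value queries. The second lower bound uses the hidden-set functions of [6, 17].

**Theorem 5.1.** *Let $\alpha\ge2$ be an integer, and suppose $b=\lfloor n/(11\alpha^2)\rfloor\ge1$. Consider SH-gap with $r=b$.*

1. *For some positive normalized monotone subadditive $f$, every protocol has cost at least $b/2-\frac12\log n-3$.*
2. *Suppose a protocol of cost $s$ is correct for every loopless matroid rank function given by a value oracle. If each player makes at most $q\ge1$ queries, including any preprocessing, then $s+\log q\ge b-4$.*

*Proof.* Put $K=\alpha b$, and use a grid with $K$ rows of length $11\alpha$.

For the first claim, two independent random transversals share at least $b$ elements with probability at most

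$$\binom Kb(11\alpha)^{-b}\le(e/11)^b\le4^{-b}.$$

Hence there are $N=2^b$ transversals $T_i$ whose pairwise intersections have fewer than $b$ elements. Take $P$ from Lemma 4.1.2. For nonempty $Y$, let $f(Y)$ be the maximum of $1$ and the numbers $|Y\cap T_i|$ for $i\in P$. Set $f(\emptyset)=0$. This function is positive, monotone and subadditive. It satisfies $f(T_i)=K$ for $i\in P$ and $f(T_i)\le b$ otherwise, so Lemma 4.1.2 gives the bound.

For the second claim, let $T$ be a random transversal, and define the loopless matroid rank functions

$$f_0(Y)=\min\{|Y|,K\},\qquad f_T(Y)=\min\{|Y|,\ b+|Y\setminus T|,\ K\}.$$

They can differ on a set $Q$ only if $|Q|\le2K$ and $|Q\cap T|>b$. For fixed $Q$, this has probability at most

$$\binom{2K}{b}(11\alpha)^{-b}\le2^{-b}.$$

Give Alice a uniformly random $A$, and give Bob $B=A\triangle T$. The protocol must reject under $f_0$ and accept under $f_T$. With the same coins, the two executions must therefore differ with probability at least $1/3$.

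Fix the coins, and consider the execution under $f_0$. There are fewer than $2^{s+1}$ partial transcripts. All of Alice's queries thus belong to a list of at most $q2^{s+1}$ sets determined by $A$ alone, and $A$ is independent of $T$. The same holds for Bob, since $B$ is also independent of $T$. The executions differ only if a listed set distinguishes $f_0$ from $f_T$. Hence $q2^{s+2-b}\ge1/3$. ∎

In particular, when $n/\alpha^2$ is large, a general oracle algorithm using $o(n/\alpha^2)$ bits needs $2^{\Omega(n/\alpha^2)}$ queries.

A short algorithm, which we call Peel, matches both lower bounds up to logarithmic factors. It discards a set of low value, outside which every near set is small, and then calls Sample-Recover.

**Theorem 5.2.** *Let $r>0$ and $\alpha\ge2$. For every normalized monotone subadditive $f$, SH-gap has a linear sketch of size $O(1+n\log\alpha/\alpha^2)$. If $f$ is a polymatroid given by a value oracle, a linear sketch of size $O(1+n\log n/\alpha^2)$ can be constructed and decoded in polynomial time.*

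*Proof.* For $\alpha<80$, store the input. Otherwise rescale so that $r=1$, and put $\lambda=\alpha/(2n)$. We find a set $W$ such that

$$f(W)\le\lambda|W|,\qquad f(Z)\ge\lambda|Z|\quad\text{for all }Z\subseteq V\setminus W.\tag{3}$$

For subadditive $f$, take a largest set satisfying the first inequality. Any $Z$ violating the second could be added to it.

For a polymatroid, take a minimizer of $f(W)-\lambda|W|$, which can be found in polynomial time [18]. Comparison with $\emptyset$ gives the first inequality. Comparison with $W\cup Z$ gives $f(Z)\ge f(Z\mid W)\ge\lambda|Z|$.

By (3), a near set $Y$ has $|Y\setminus W|\le2n/\alpha$, and a far set has $f(Y\setminus W)\ge\alpha/2$. Run Sample-Recover on $Y\setminus W$ with a single part and parameters

$$h=f,\qquad\theta=1,\qquad g=\lfloor\alpha/80\rfloor,\qquad\kappa=\lfloor6400n/\alpha^2\rfloor.$$

Lemma 4.2.1 bounds both error probabilities by $1/10$ and gives the stated sizes. ∎

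## 6 Conclusion

In the worst case, deciding a submodular Hamming distance up to a factor $\alpha$ takes $n/\alpha^3$ bits, up to logarithmic terms and factors. Linear sketches achieve this bound, and interaction cannot substantially improve it. The bound becomes $n/\alpha^2$ if submodularity is weakened to subadditivity, or if only polynomially many value queries are allowed.

Our constants are large, and we have not evaluated the sketches empirically. Two theoretical questions remain open. One is whether the factor $\log^2\alpha$ in Theorem 4.3 is necessary. The other is which explicitly represented polymatroids admit efficient worst-case sketches of size about $n/\alpha^3$, since the query lower bound does not apply to them.
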